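\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\len}{\operatorname{len}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Nonparametric detection of unknown objects in noisy images
in optimal sublinear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An object of unknown shape is hidden in an $N\times N$ image by noise with an
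unknown symmetric law. Langovoy, Wittich and Davies detect it in time $O(N^2)$
if it contains a square of side much larger than $\log N$. We determine how the
accuracy of detection depends on the time spent. In time $O(T)$, for any $T$
between $C\log^2N$ and $N^2$, our algorithm misses a connected object of
$k\ge C\log N$ pixels with probability at most $2\exp(-\kappa kT/N^2)$, where
$C$ and $\kappa$ depend only on the noise. For thick objects we find the best
$\kappa$ exactly and attain it without knowing the noise. For Gaussian noise of
large variance $\sigma^2$, the best $\kappa$ is $1/(2\sigma^2)$ for thick
objects and $e^{-\Theta(\sigma^2)}$ for general connected objects. The lower
bounds hold for all adaptive randomized algorithms.
\end{abstract}

\section{Introduction}

A system that screens many large images, most of them empty, spends much of its
time reading pixels that show nothing. It is natural to ask how many pixels it
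really has to read. The question is hardest for thin and irregular objects, such
as cracks or fibres, since no small square lies inside them and local averaging
does not suppress the noise.

\subsection{Related work}

Our starting point is Theorem 1 of \citet{LWD}. There the noise is symmetric,
has finite variance and satisfies a non-degeneracy condition, and the object
contains a square of side $\varphi\gg\log N$. A search for large percolation
clusters takes time $O(N^2)$ and has error probabilities $e^{-c\varphi}$. The
authors add that every algorithm for their problem needs linear time. We shall
see that this is not so when pixels can be accessed individually.

Several later works treat thin objects, with known noise and with the whole
image read. \citet{AG} showed that the subcritical cluster test detects paths
only above a constant signal-to-noise ratio, and \citet{ACD} studied scan
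statistics. \citet{CZ}, extending \citet{ACHZ}, detect a path that crosses the
screen in Gaussian noise whenever $\sigma^2\le c\log N$. The lower bound in
these two papers hides a path of length $\exp(\sigma^{1-o(1)})$.

The closest sublinear methods are those of \citet{Horev}, who detect long
straight edges and analyse the trade-off with the computational budget, and of
\citet{Wang}, who look for long curved edges inside a few strips of the image.
They do not cover arbitrary connected sets. In adaptive sensing
\citep{HCN,Castro} a coordinate can be measured repeatedly with fresh noise, and
\citet{Castro} found that the shape of the support then hardly matters for
detection. An image offers only one value per pixel, and here the shape turns
out to matter exponentially.

\subsection{Main contributions}

Theorem \ref{T1} gives, for each time budget $T$, a test whose probability of a
miss is exponentially small in $kT/N^2$. It applies to every object containing a
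connected set of $k$ pixels and to every symmetric noise. With $T=N^2$ and
$k=\varphi^2$ it improves the miss probability of \citet{LWD} from
$e^{-c\varphi}$ to $e^{-c\varphi^2}$. Theorem \ref{T2} gives the exact exponent
for unions of squares. In particular, the accuracy of \citet{LWD} is reached in
time $O(N^2/\varphi+N\log N)$. Theorem \ref{T3} supplies the lower bounds. Its
main part says that thin objects cost a factor $e^{\Theta(\sigma^2)}$ more time
than squares of the same area, even when they are very long.

We use several ideas of others. The iterated quadratic statistic of Section
\ref{S3} is a dyadic version of that of \citet{CZ}, which was motivated by
\citet{Lacoin}. Discarding candidates in stages follows \citet{HCN}. The first
part of Theorem \ref{T3} is the argument of \citet{Castro}. The second part uses
the revealment argument of \citet{SS} and Talagrand's method for lower tails of
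partition functions \citep[see][]{CH}. Hiding a signal on a path that is random
at all scales goes back to \citet{ACHZ}, who built on \citet{BPP}. We construct
a different, undirected curve in order to reach the exponent $\sigma^2$.

\subsection{Outline}

Section \ref{S2} fixes the model. Section \ref{S3} turns the image into a site
percolation on large tiles. The algorithms and the three theorems are in Section
\ref{S4}, and Section \ref{S5} works out an example. Section \ref{S6} contains
the remaining proofs.

\section{Statistical model}\label{S2}

The \emph{object} is a subset $S$ of the screen $\{1,\dots,N\}^2$. The value of
pixel $v$ is
\[
Y_v=\one\{v\in S\}+\varepsilon_v ,
\]
where the $\varepsilon_v$ are independent with an unknown law $F$. Our only
assumption on the noise is the following.
\medskip

$\langle\mathbf A\rangle$\quad $F$ is symmetric about $0$.
\medskip

\noindent
We write $\PP_S$ for the law of the image and $\PP_0$ for the case
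$S=\emptyset$. A \emph{false detection} is the answer ``object'' under $\PP_0$.
A \emph{miss} is the answer ``no object'' under $\PP_S$, $S\neq\emptyset$.
Distances between pixels are taken in the maximum norm, and pixels at distance
$1$ are neighbours. Thus sets that are connected in the square or triangular
lattice are connected in our sense.

An algorithm may choose each pixel to read in the light of earlier values and of
its own randomness. Reading a pixel, drawing a random number, accessing memory
and arithmetic on reals (including square roots and integer parts) take unit
time. Arrays need no initialization \citep[Exercise 2.12]{AHU}. From now on $c$
and $C$ denote positive absolute constants that may change from line to line.

Let $F_1$ be the law of $1+\varepsilon_v$ and let $g(y)=y/(1+|y|)$. The noise
enters our results through
\[
\delta=\tfrac12\,\E g(1+\varepsilon_v)\qquad\text{and}\qquad
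D=\mathrm{KL}(F\,\|\,F_1).
\]
Since $F\ne F_1$, the Kullback--Leibler divergence $D$ lies in $(0,\infty]$.

\begin{proposition}\label{P1}
Under $\langle A\rangle$ we have $\E g(\varepsilon_v)=0$, $0<\delta<1/2$ and
$\delta\ge\PP(|\varepsilon_v|\le1)/8$.
\end{proposition}

\begin{proof}
The function $g$ is odd and $|g|<1$. By symmetry,
$4\delta=\E[g(\varepsilon_v+1)-g(\varepsilon_v-1)]$. The difference is always
positive, and it is at least $g(1)=1/2$ when $|\varepsilon_v|\le1$.
\end{proof}

\section{Thresholding and percolation on a lattice of tiles}\label{S3}

\subsection{Thresholding}

When pixel $v$ is first read, we draw and store a sign $X_v\in\{-1,1\}$ with
conditional mean $g(Y_v)/2$. Points of $\mathbb Z^2$ outside the screen get fair
signs. The $X_v$ are independent, with mean $\delta$ on the object and $0$
elsewhere. Their null law does not depend on $F$.

Fix $M=2^J$ with $J\ge14$. Put $M_j=2^{-j}M$, $b_j=2^{M_j+6}$, $L_0=1$ and
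$L_{j+1}=b_jL_j$. For $0\le j\le J$, a \emph{$j$-block} is a square of the
dyadic grid of side $L_j$. For a $0$-block $B=\{v\}$ let $Q_B=X_v$. For a
$(j+1)$-block $B$ let
\begin{equation}\label{eq:Q}
Q_B=\frac1{b_j\sqrt{2M_j}}\sum_{r\in\{2^7,2^8,\dots,b_j\}}\frac1r
\sum_{R}\ \sum_{\{A,A'\}}Q_AQ_{A'} .
\end{equation}
Here $R$ runs over the dyadic subsquares of $B$ of side $rL_j$, and $\{A,A'\}$
over unordered pairs of distinct $j$-blocks in $R$.

A \emph{tile} is a square of the dyadic grid of side $L=2^{7M}L_J$. Note that
$L\le2^{15M}$. We colour a tile \emph{black} if it contains a $J$-block with
$|Q_B|\ge2^{8M}$, and \emph{white} otherwise. The innermost sum in \eqref{eq:Q}
equals $\frac12[(\sum Q_A)^2-\sum Q_A^2]$, and these sums can be accumulated
from small squares to large ones. So a colour is computed in time $O(L^2)$.

By the nine tiles or blocks \emph{around} a pixel we mean the one containing it
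and its eight neighbours. The next proposition is proved in Section \ref{S6}.

\begin{proposition}\label{P2}
The colours of different tiles are independent. Under $\PP_0$ a tile is black
with probability at most $2^{-M}$. If $M\ge2^{56}\delta^{-2}$ and $S_0\subset S$
is connected with diameter at least $2L$, then around each pixel of $S_0$ there
is a tile that is white with $\PP_S$-probability at most $2^{-M}$.
\end{proposition}

\subsection{Percolation}

On an empty screen the black tiles form a very subcritical site percolation.
Along a thin object most tiles are black, but each white one may cut the
cluster. We therefore replace the cluster size by a score that tolerates gaps.
It is computed by the pruning recursion for dyadic trees \citep[cf.][]{Donoho}.

A black tile has score $V=M$ and a white tile has score $V=0$. A square $\cW$ of
$2^i\times2^i$ tiles, $i\ge1$, with quarters $\cW_1,\dots,\cW_4$, has score
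\[
V(\cW)=\max\{0,\ V(\cW_1)+\dots+V(\cW_4)-4\}.
\]

\begin{proposition}\label{P3}
We have $\E_02^{V(\cW)}\le2$. Moreover, let $A$ be a set of black tiles in
$\cW$. Suppose it meets $t$ of the squares of side at least two tiles that occur
in the recursion for $V(\cW)$, counting $\cW$ itself. Then $V(\cW)\ge M|A|-4t$.
\end{proposition}

\begin{proof}
Both claims follow by induction. For one tile, $\E_02^V\le1+2^M2^{-M}$. For a
larger square, independence gives $\E_02^V\le1+2^{-4}2^4$. For the second claim,
use $V\ge0$ in the quarters that do not meet $A$.
\end{proof}

For a tile $z$ and $j\ge0$, take the dyadic square of side $2^{j+1}$ tiles that
contains $z$ and add a margin of $2^j$ tiles on every side. We call the result
the \emph{$j$-window} of $z$. It contains all tiles within distance $2^j$ of $z$
in the lattice of tiles, and it determines the $(j+1)$-window of $z$. The
$j$-windows fall into four classes, each consisting of disjoint squares.

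\section{Object detection}\label{S4}

We test $S=\emptyset$ against objects of the following kind.
\medskip

$\langle\mathbf B\rangle$\quad The object contains a connected set of at least
$k$ pixels.
\medskip

\noindent
Fix a budget $T\le N^2$ and a level $\alpha\in(0,1)$, and put
$h=\log_2(2N/\alpha)$. The first algorithm grows windows around random tiles for
as long as their scores remain high. It is told neither $F$ nor $k$.

\begin{algo}[Connected objects]\label{A1}
Do the following for each $M=2^{14},2^{15},\dots$ such that
$m:=\lfloor T/(ML^2)\rfloor\ge h^2$.
\begin{itemize}
\item[] \textsf{Step 1.} Draw $m$ \emph{seeds} independently and uniformly from
the tiles that meet the screen.
\item[] \textsf{Step 2.} For $j=0,1,\dots$, while seeds remain, score the
distinct $j$-windows of the remaining seeds. A window \emph{passes} if its score
is at least $20\cdot2^j$. Discard the seeds whose window does not pass. If more
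than
\[
m_j=m2^{-2^j}+h2^{-j}
\]
windows pass, answer ``object'' and halt.
\end{itemize}
If no $M$ leads to this answer, answer ``no object''.
\end{algo}

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that the following holds under
$\langle A\rangle$, with $\kappa=e^{-C/\delta^2}$.
\begin{enumerate}
\item Algorithm \ref{A1} reads at most $T$ pixels and takes time $O(T)$ on every
image. The implied constant is absolute.
\item Its probability of false detection is at most $\alpha$.
\item If $\langle B\rangle$ holds and $h\le\kappa\min\{k,\sqrt T\}$, its
probability of a miss is at most
\[
2\exp\bigl(-\kappa\,kT/N^2\bigr).
\]
\end{enumerate}
\end{theorem}

For thick objects $\kappa$ can be replaced by the best possible constant. Let
$T,\alpha,k,\varphi$ depend on $N$ and put $\rho=T/N^2$.
\medskip

$\langle\mathbf B'\rangle$\quad The object contains a union of
$\varphi\times\varphi$ squares with at least $k\ge\varphi^2$ pixels in all, and
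as $N\to\infty$,
\[
K:=\bigl\lceil\log\min\{1/\rho,\ \rho\varphi^2,\ N^2/k,\ \varphi^2/h,\ T/h\}
\bigr\rceil\longrightarrow\infty .
\]

\noindent
Put $\eta=1/K$, $w=\lfloor\eta\varphi\rfloor$,
$n=\lfloor(1-\eta)\rho w^2\rfloor$ and $b=\lfloor\eta T\rfloor$. Lay a grid of
$m=\lfloor N/w\rfloor^2$ square \emph{cells} of side $w$ on the screen, and mark
$n$ pixels in each cell. Cut the real line into bins at the multiples of
$2^{-r}$ in $[-2^r,2^r]$, where $r=\lfloor\log_2K\rfloor$. Histograms and laws
are compared by their total variation distance $\|\cdot\|$ on these bins.

\begin{algo}[Thick objects]\label{A2}
Halt as soon as an answer is given.
\begin{itemize}
\item[] \textsf{Step 1.} Read $b$ of the marked pixels, chosen in advance, and
let $\hat F$ be their histogram. If their average of $g(Y_v)$ is at least
$\eta^2$, answer ``object''.
\item[] \textsf{Step 2.} Call a cell \emph{suspect} if the histogram of its
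marked pixels is at distance more than $2\eta$ from $\hat F$. If more than
$\eta^4m$ cells are suspect, answer ``object''.
\item[] \textsf{Step 3.} In each suspect cell in turn, read the unmarked pixels
in a fixed order. Dismiss the cell once at least $Kn$ of them have been read and
their average of $g(Y_v)$ is below $\eta$. Answer ``object'' if a cell is
exhausted without being dismissed, or if this step has read $b$ pixels. Answer
``no object'' if all suspect cells are dismissed.
\end{itemize}
\end{algo}

\begin{theorem}\label{T2}
Assume $\langle A\rangle$ and $\langle B'\rangle$. For all $N$ beyond a
threshold that does not depend on $F$, Algorithm \ref{A2} reads at most $T$
pixels, takes time $O(T)$ and has probability of false detection at most
$\alpha$. For each $F$, its largest probability $\beta_N$ of missing an object
as in $\langle B'\rangle$ satisfies
\[
\liminf_{N\to\infty}\ \frac{N^2}{kT}\,\log\frac1{\beta_N}\ \ge\ D .
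\]
\end{theorem}

This contains the guarantee of \citet{LWD}. Suppose the object contains a square
of side $\varphi_0\gg\sqrt{\log N}$, which is less than they require. Take
\[
\alpha=e^{-\varphi_0},\quad T=\max\{N^2/\varphi_0,\ N\log N\},\quad
\varphi=\lfloor N\sqrt{\varphi_0/T}\rfloor,\quad k=\varphi^2 .
\]
Then $\varphi\le\varphi_0$, $\rho k\sim\varphi_0$, and $\langle B'\rangle$
holds. Both errors are exponentially small in $\varphi_0$, and the time is
$o(N^2)$.

The lower bounds count only pixels read, and they allow the algorithm to know
$F$.

\begin{theorem}\label{T3}
Consider any algorithm that, under $\PP_0$, reads at most $T$ pixels on average
and answers ``object'' with probability at most $\alpha$.
\begin{enumerate}
\item For each $\varphi\le N$, some $\varphi\times\varphi$ square is missed with
a probability $\beta$ such that
\[
(1-\alpha)\log\frac1\beta\le\frac{D\varphi^2T}{(N-\varphi+1)^2}+\log2 .
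\]
\item There are absolute constants $c,\sigma_0>0$ with the following property.
If $F=\mathcal N(0,\sigma^2)$, $\sigma\ge\sigma_0$, $\alpha\le1/2$ and
$e^{\sigma^2}\le k\le e^{-\sigma^2}N^2$, then some connected object with at
least $k$ pixels is missed with probability at least
\[
\tfrac14\exp\bigl(-e^{-c\sigma^2}\,kT/N^2\bigr).
\]
\end{enumerate}
\end{theorem}

Part 1, for squares of side $\lceil\sqrt k\rceil$, shows that the exponent $D$
in Theorem \ref{T2} is exact when $\alpha\to0$. For Gaussian noise with
$\sigma\ge1$, Proposition \ref{P1} gives $\delta\ge c/\sigma$. So Theorem
\ref{T1} holds with $\kappa=e^{-C\sigma^2}$, and part 2 shows that this form of
$\kappa$ cannot be improved.

\begin{remark}
We do not determine the constant in the exponent of $e^{-\Theta(\sigma^2)}$. The
numerical constants in Algorithm \ref{A1} were chosen to keep the proof short,
and they are far too large for practical use.
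\end{remark}

\section{Example}\label{S5}

Let the noise be Gaussian with a fixed large $\sigma$, so that
$D=1/(2\sigma^2)$. Suppose the object has at least $N$ pixels and both error
probabilities must be at most $1/N$.

If the object is a square, Theorems \ref{T2} and \ref{T3} show that the least
number of pixels to be read is
\[
(2\sigma^2+o(1))\,N\log N .
\]
The cluster test reads all $N^2$ pixels of an empty image.

If the object is only known to be connected, it may be a crack one pixel wide,
and the theorem of \citet{LWD} does not apply. By Theorems \ref{T1} and
\ref{T3}, the least running time for large $N$ lies between
\[
e^{c\sigma^2}N\log N\qquad\text{and}\qquad e^{C\sigma^2}N\log N .
\]

\section{Proofs}\label{S6}

We first prove three auxiliary results and then the theorems. Notation
introduced inside a proof is local to it. We quote two inequalities.

\emph{Hypercontractivity} \citep[Theorem 10.21]{OD}. Let $Q$ be a multilinear
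polynomial of degree at most $M$ in independent signs, each of which takes both
values with probability at least $1/4$. Then $\E Q^4\le36^M(\E Q^2)^2$. By the
Paley--Zygmund inequality,
\begin{equation}\label{eq:hyper}
\PP\bigl(|Q|\ge\tfrac12|\E Q|\bigr)\ge\tfrac9{16}\,36^{-M}\ge2^{-6M}.
\end{equation}

\emph{Gaussian concentration} \citep{Maurey}. For a standard Gaussian vector
$\xi$, a Borel set $G$ and $t\ge0$, with Euclidean distance,
\begin{equation}\label{eq:gauss}
\PP(\xi\in G)\,\PP(\operatorname{dist}(\xi,G)\ge t)\le e^{-t^2/4}.
\end{equation}

\subsection{The colours of tiles}

\begin{proof}[Proof of Proposition \ref{P2}]
By induction, $Q_B$ for a $j$-block $B$ is a multilinear polynomial of degree
$2^j$ in the signs of $B$, with nonnegative coefficients. Hence the colours are
independent, and $\E_SQ_B\ge0$ for all $S$ and $B$.

We claim that $\E_0Q_B=0$ and $\E_0Q_B^2\le1$. If this holds for $j$-blocks, the
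products in \eqref{eq:Q} for different pairs are centred and orthogonal. A pair
that first appears at scale $r$ has total weight at most $2/r$, and there are at
most $b_j^2r^2/2$ such pairs. There are $M_j$ scales, so the squared weights sum
to at most $2M_jb_j^2$. This proves the claim. By Chebyshev's inequality a tile
is black under $\PP_0$ with probability at most $2^{14M}2^{-16M}$.

Now put $\delta_0=\delta$ and $\delta_{j+1}=2^{-18}\sqrt{M_j}\,\delta_j^2$. Call
a $j$-block \emph{good} if $\E_SQ_B\ge\delta_j$. We show by induction that there
is a good $j$-block around each $x\in S_0$. This is clear for $j=0$. Assume it
for some $j<J$, and fix $x\in S_0$ and a scale $r$.

From each of its points, $S_0$ has points at all distances $0,1,\dots,L$. For
$0\le p<b_j/r$ choose $y_p\in S_0$ at distance $prL_j$ from $x$. For
$0\le t<r/16$ choose a point of $S_0$ at distance $4tL_j$ from $y_p$, and a good
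$j$-block around it. These points are at least $4L_j$ apart, so all the chosen
blocks are distinct. Those belonging to $y_p$ lie within distance $rL_j/4$ of
$y_p$. Hence they lie in at most four dyadic squares of side $rL_j$, inside the
nine $(j+1)$-blocks around $x$. One of these squares contains at least $r/64\ge2$
of them, and so at least $2^{-14}r^2$ pairs. Summing over $p$ and $r$, the means
of the nine polynomials $Q_B$ add up to at least
\[
\frac1{b_j\sqrt{2M_j}}\sum_r\frac1r\cdot\frac{b_j}r\cdot2^{-14}r^2\delta_j^2
=2^{-14}\sqrt{M_j/2}\;\delta_j^2\ge9\delta_{j+1}.
\]
This completes the induction.

The numbers $\theta_j=2^{-19}\sqrt{M_j}\,\delta_j$ satisfy
$\theta_{j+1}\ge\theta_j^2$ and $\theta_0\ge2^9$. Thus
$\delta_J\ge\theta_J\ge2^{9M}$. By \eqref{eq:hyper}, a good $J$-block has
$|Q_B|\ge2^{8M}$ with probability at least $2^{-6M}$. Points of $S_0$ at
distances $4tL_J$ from $x$, $0\le t<2^{7M}/8$, provide distinct good $J$-blocks
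in the nine tiles around $x$. One tile contains at least $2^{7M}/72$ of them. It
is white with probability at most $\exp(-2^M/72)\le2^{-M}$.
\end{proof}

\subsection{A random curve}

Identify the plane with $\mathbb C$, and pixels with closed unit squares centred
at the integer points. In this subsection distances are Euclidean, $\DD(x,t)$ is
the closed disc of centre $x$ and radius $t$, and $\len$ denotes length.

\begin{lemma}\label{L1}
There is an absolute constant $c_0>0$ with the following property. For $n\ge16$
and $\ell=2^n$ there is a random connected set $\gamma$ with
\[
\{0,\ell\}\subset\gamma\subset
\{z:|\Im z|\le\tfrac14\min(\Re z,\ell-\Re z)\},
\]
such that the sets $S,S'$ of pixels that meet two independent copies
$\gamma,\gamma'$ satisfy
\[
\E\exp\bigl(c_0|S\cap S'|/n\bigr)\le C\ell^{1/5}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Put $a=n^{-1/2}$. For $i\in\mathbb Z$ let
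$d_i=2^{-|i|-1}$. Let $t_i=d_i$ for $i\le0$ and $t_i=1-d_i$ for $i\ge0$. Choose
independent points $v_i$, uniform in the rectangles
\[
|\Re v_i-t_i|\le d_i/10,\qquad|\Im v_i|\le ad_i/10 .
\]
Put $\Delta_i=v_{i+1}-v_i$ and $d_i'=\min(d_i,d_{i+1})$. Then
$0.7d_i'\le\Re\Delta_i\le1.3d_i'$ and $|\Im\Delta_i|\le0.3ad_i'$. Therefore
\[
\Delta_i\in\Sigma_i:=\{z:|z|\le2d_i',\ |\arg z|\le a\},\qquad
|\Delta_i|\le\tfrac12,\qquad\sum_i|\Delta_i|\le1+a^2 .
\]

Let $\cR^\theta$ be the rhombus $\{|\Im z|\le\theta\min(\Re z,1-\Re z)\}$, and
let $\cR=\cR^a$. For $a\le\theta\le1/2$, the two side vertices of
$v_i+\Delta_i\cR^\theta$ have real parts between $\Re v_i$ and $\Re v_{i+1}$,
and imaginary parts of modulus at most $0.8\theta d_i'$. So the rhombi
$v_i+\Delta_i\cR^\theta$ lie in $\cR^\theta$ and have disjoint interiors.

For an oriented segment $s=[p,q]$ write $|s|=|q-p|$ and $\Phi_s(z)=p+(q-p)z$.
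Call $s$ a \emph{leaf} if $|s|\le1$. Otherwise replace it by its \emph{children}
$s_i=\Phi_s([v_i,v_{i+1}])$, using a fresh copy of $(v_i)$, and continue in the
same way. If $|s|\le\ell$, this ends after at most $n$ generations. Let
$\gamma_s$ be the union of the resulting leaves and of the endpoints of all
segments that occurred. By induction it is connected, lies in $\Phi_s(\cR)$, and
has length at most $(1+a^2)^n|s|\le e|s|$. We take $\gamma=\gamma_{[0,\ell]}$.

\emph{Step 2: regularity.} We claim that every realization satisfies
\begin{equation}\label{eq:reg}
\len(\gamma\cap\DD(x,t))\le Ct\qquad(x\in\mathbb C,\ t\ge1).
\end{equation}
We may assume $t<\ell$. Call $s$ a \emph{$t$-segment} if $|s|\le t$ and its
parent is longer than $t$. The sets $\gamma_s$ of the $t$-segments cover
$\gamma$ up to countably many points, and their rhombi $\Phi_s(\cR^{1/2})$ have
disjoint interiors. The $i$th child has length comparable to $2^{-|i|}$ times
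that of its parent. So the $t$-segments with a given parent have total length at
most $Ct$. Each of them lies within distance $Ct$ of a $t$-segment with the same
parent and length at least $ct$: move the index towards $0$ for as long as the
length stays at most $t$. Comparing areas of rhombi, at most $C$ parents
contribute to $\DD(x,t)$. This gives \eqref{eq:reg}.

Fix $\gamma'$, and let $\Gamma_0$ and $\Gamma$ be its closed neighbourhoods of
radii $3$ and $4$. Both curves have length at least $1$ within distance $1$ of
each of their points. Hence $|S\cap S'|\le C\len(\gamma\cap\Gamma_0)$. By
\eqref{eq:reg} and Fubini's theorem, we also get
\begin{equation}\label{eq:area}
\operatorname{area}(\Gamma\cap\DD(x,t))\le Ct\qquad(x\in\mathbb C,\ t>0),
\end{equation}
the case $t<1$ being trivial.

\emph{Step 3: the inductive claim.} For a segment $s$, let $\nu_s$ be the
measure with density $|s|\,\one_\Gamma(\Phi_s(z))$. By \eqref{eq:area},
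\begin{equation}\label{eq:frost}
\nu_s(\DD(x,t))\le Ct\qquad(x\in\mathbb C,\ t>0).
\end{equation}
With $d(z)=\min(|z|,|1-z|)$, define
\[
w(z)=\frac{\one_\cR(z)}{a\,d(z)^{6/5}},\qquad W(s)=\int w\,d\nu_s,\qquad
\Psi(s)=\E e^{\lambda\len(\gamma_s\cap\Gamma_0)}-1 .
\]
The Lebesgue integral of $w$ lies between $c$ and $C$. We shall find
$\lambda,\Lambda\le1/n$, both absolute multiples of $1/n$, such that
\begin{equation}\label{eq:claim}
\Psi(s)\le\Lambda W(s)\qquad\text{for all segments with }|s|\le\ell .
\end{equation}
This proves the lemma. Indeed, $\nu_{[0,\ell]}$ satisfies \eqref{eq:frost} and
has density at most $\ell$, so $W([0,\ell])\le C\ell^{1/5}/a$.

If a leaf $s$ meets $\Gamma_0$, then $\Phi_s(\cR)\subset\Gamma$ and
$W(s)\ge c|s|$. So $\Psi(s)\le C\lambda W(s)$ for all leaves. Now let $|s|>1$,
and assume \eqref{eq:claim} for all segments of length at most $|s|/2$. We have
$1+\Psi(s)=\E\prod_i(1+\Psi(s_i))$. Expand the product and group the terms by
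their first and last index. This gives $\Psi(s)=\sum_i\E\Psi(s_i)+\Xi(s)$, where
\[
\Xi(s)=\sum_{i<j}\E\Bigl[\Psi(s_i)\Psi(s_j)\prod_{i<l<j}(1+\Psi(s_l))\Bigr].
\]
Iterating over the tree that consists of $s$ and its descendants, we get
\begin{equation}\label{eq:unroll}
\Psi(s)\le C\lambda\,\E\sum_{\text{leaves }s'}W(s')
+\E\sum_{\text{non-leaves }s'}\Xi(s').
\end{equation}
Write $\nu=\nu_s$, and let $\cR_i$ be the part of $\cR$ where
$t_i-d_i/10\le\Re z\le t_{i+1}+d_{i+1}/10$. It contains $v_i+\Delta_i\cR$. On
$\cR_i$, $d(z)$ is comparable to $d_i$, and no point lies in more than two of
these sets. Hence
\begin{equation}\label{eq:sumR}
\sum_i\frac{\nu(\cR_i)}{ad_i}\le CW(s).
\end{equation}

\emph{Step 4: one subdivision.} Let $\cC=\{z:|\arg z|\le2a\}$ and
\[
\chi(x,y)=\frac{\one\{x,y\in\cR,\ y-x\in\cC\}}{a^2\,(d(x)d(y))^{11/10}}
\Bigl(1+\frac{\min(d(x),d(y))}{|x-y|}\Bigr)^{2/5}.
\]
We show that, if $\Lambda n$ is below a small absolute constant,
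\begin{equation}\label{eq:Xi}
\Xi(s)\le C\Lambda^2\iint\chi\,d\nu_s\,d\nu_s .
\end{equation}
The same proof applies to every non-leaf $s'$ in \eqref{eq:unroll}.

We have $W(s_i)=\int w_i\,d\nu$ with
$w_i(x)=|\Delta_i|^{-1}w((x-v_i)/\Delta_i)$. If $w_i(x)>0$, then $x\in\cR_i$ and
both $x-v_i$ and $v_{i+1}-x$ lie in $\cC$. Hence $w_i(x)w_j(y)>0$ with $i<j$
forces $y-x\in\cC$. Also
\[
w_i(x)\le\frac C{ad_i}\,\psi_i(x-v_i)\,\psi_{i+1}(v_{i+1}-x),\qquad
\psi_i(u)=\Bigl(\frac{d_i}{|u|}\Bigr)^{6/5}\one\{u\in\cC,\ |u|\le2d_i\}.
\]
The density of $v_i$ is at most $C/(ad_i^2)$. Integration in polar coordinates
gives
\begin{equation}\label{eq:psi}
\E\,\psi_i(\pm(x-v_i))^{4/3}\le C,\qquad
\E\,\psi_i(v_i-x)\psi_i(y-v_i)\le C\Bigl(\frac{d_i}{|x-y|}\Bigr)^{2/5}.
\end{equation}
For the second bound, note that two vectors in $\cC$ with sum $y-x$ both have
modulus at most $|x-y|$, and one has modulus at least $|x-y|/2$.

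Next, $W(s_l)\le C(H_l+H_{l+1})/a$, where
\[
H_l=d_l^{1/5}\int_{\DD(v_l,2d_l)}|x-v_l|^{-6/5}\,d\nu(x).
\]
For $t\le2d_l$, Fubini's theorem and \eqref{eq:frost} give
$\E\nu(\DD(v_l,t))\le Ct^2/(ad_l)$. Using \eqref{eq:frost} again, the $L^4$ norm
of $\nu(\DD(v_l,t))$ is at most $Ct\,(t/(ad_l))^{1/4}$. Summing over dyadic $t$,
we find $\|H_l\|_4\le Ca^{-1/4}$. By the inductive hypothesis,
$1+\Psi(s_l)\le G_lG_{l+1}$ with $G_l=1+C\Lambda H_l/a$. The variable $G_l$
depends only on $v_l$, and $\|G_l\|_4\le1+C\Lambda n\le2^{1/20}$ when
$\Lambda n$ is small.

With these bounds, $\E[w_i(x)w_j(y)\prod_{i<l<j}(1+\Psi(s_l))]$ is at most
$C/(a^2d_id_j)$ times a product of expectations over the independent vertices
$v_i,\dots,v_{j+1}$. By \eqref{eq:psi}, each of the two outer vertices
contributes at most $C$. If $j=i+1$, the middle vertex contributes at most
$C(d_i/|x-y|)^{2/5}$. If $j>i+1$, each of $v_{i+1}$ and $v_j$ contributes at
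most $C$ by H\"older's inequality, and each remaining vertex contributes
$\E G_l^2\le2^{1/10}$. Since $2^{j-i}\le1/(d_id_j)$, the sum over $i<j$ is at
most $C\chi(x,y)$. This proves \eqref{eq:Xi}.

We need two integrals of $\chi$:
\begin{equation}\label{eq:chi}
\iint\chi\,d\nu\,d\nu\le\frac CaW(s),\qquad
\iint\frac{\chi(x,y)}{|x-y|}\,dx\,dy\le C .
\end{equation}
Replace $\cC$ by $\cC\cup(-\cC)$, so that we may assume $d(x)\le d(y)$.
Integrate in $y$, separately over $|x-y|\le d(x)$ and $|x-y|>d(x)$. In the first
integral each region gives at most $Ca^{-2}d(x)^{-6/5}$, by \eqref{eq:frost}. In
the second, each gives at most $Ca^{-1}d(x)^{-6/5}$. There we use the cone
condition in the near region, and $y\in\cR$ together with $|x-y|\ge d(y)/2$ in
the far region. Integrating over $x\in\cR$ yields \eqref{eq:chi}.

\emph{Step 5: summing over the tree.} Fix $i$. Let $s'$ be $m\ge1$ generations
below $s$, and equal to or descended from $s_i$. Then
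\[
\Phi_s^{-1}\Phi_{s'}(z)=v_i+\Delta_i(\omega+\Pi z),
\]
and this map sends $\cR$ into $\cR_i$. Imagine that the subdivision is continued
below the leaves. The family of all pairs $(\omega,\Pi)$ is then independent of
$(v_i,\Delta_i)$. The density of $(v_i,\Delta_i)$ is at most $C/(a^2d_i^4)$, and
$\Delta_i$ lies in $\Sigma_i$, which has area at most $Cad_i^2$. Let $f$ be the
density of $\nu$ restricted to $\cR_i$.

For the leaves, we have
$W(s')=|\Delta_i\Pi|\int w(z)f(v_i+\Delta_i(\omega+\Pi z))\,dz$. Which
descendants are leaves is determined by $\Delta_i$ and the pairs $(\omega,\Pi)$,
and their values of $|\Pi|$ sum to at most $e$. Integrating first in $v_i$ and
then in $\Delta_i$, the leaves belonging to $s_i$ contribute at most
$C\nu(\cR_i)/(ad_i)$. By \eqref{eq:sumR},
\begin{equation}\label{eq:leaves}
\E\sum_{\text{leaves }s'}W(s')\le CW(s).
\end{equation}

For the non-leaves, we have
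\[
\iint\chi\,d\nu_{s'}\,d\nu_{s'}
=\iint\chi(z,z')\,|\Delta_i\Pi|^2f(x)f(y)\,dz\,dz',
\]
where $x,y$ are the images of $z,z'$ under the map above. Fix $z\ne z'$ and put
$u=z'-z$. The change of variables $(v_i,\Delta_i)\mapsto(x,y)$ has Jacobian
$|\Pi u|^2$. Thus
\begin{equation}\label{eq:pair}
\E\bigl[|\Delta_i\Pi|^2f(x)f(y)\,\big|\,\omega,\Pi\bigr]
\le\frac C{a^2d_i^2|u|^2}\int_{\cR_i}\nu(x+\Pi u\Sigma_i)\,d\nu(x).
\end{equation}
We claim that for $1\le m\le n$ and all $x$, summing over the segments $s'$ of
generation $m$ that belong to $s_i$,
\begin{equation}\label{eq:angle}
\E\sum_{s'}\nu(x+\Pi u\Sigma_i)\le\frac{Cd_i|u|}{\sqrt m}.
\end{equation}

Let $\zeta$ have the size-biased law defined by
$\E\phi(\zeta)=\E\sum_l|\Delta_l|\phi(\Delta_l)/\E\sum_l|\Delta_l|$. Let
$\hat\Pi=\zeta_1\cdots\zeta_{m-1}$ be a product of independent copies. The left
side of \eqref{eq:angle} is at most
$e\,\E[\nu(x+\hat\Pi u\Sigma_i)/|\hat\Pi|]$. The law of $\zeta$ is invariant
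under conjugation. The angles $\vartheta_l=|\arg\zeta_l|$ satisfy
$\vartheta_l\le a$ and $\E\vartheta_l^2\ge ca^2$.

Condition on all $|\zeta_l|$ and $\vartheta_l$. Then $\arg\hat\Pi$ is the sum of
the $\vartheta_l$ with independent fair signs. The Fej\'er kernel of degree
$\lfloor1/a\rfloor$ is nonnegative, and at least $c/a$ on $[-a,a]$. So
$\arg\hat\Pi$ falls in any given arc of length $2a$ with conditional probability
at most
\[
q=Ca\sum_{p\in\mathbb Z,\ |p|\le1/a}\ \prod_{l=1}^{m-1}\cos(p\vartheta_l).
\]
A point $y$ can belong to $x+\hat\Pi u\Sigma_i$ only if
$|y-x|\le2d_i|u\hat\Pi|$ and $\arg\hat\Pi$ lies in such an arc, determined by
$y$. By \eqref{eq:frost}, the conditional mean of
$\nu(x+\hat\Pi u\Sigma_i)/|\hat\Pi|$ is at most $Cqd_i|u|$. Finally,
\[
\E q\le Ca\sum_{|p|\le1/a}e^{-c(m-1)a^2p^2}\le C(a+m^{-1/2})\le Cm^{-1/2}.
\]
This proves \eqref{eq:angle}.

Combine \eqref{eq:Xi}, \eqref{eq:pair}, \eqref{eq:angle}, the second bound in
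\eqref{eq:chi} and \eqref{eq:sumR}. The non-leaves of generation $m\ge1$
contribute at most $C\Lambda^2W(s)/(a\sqrt m)$ to \eqref{eq:unroll}. By the
first bound in \eqref{eq:chi}, $s$ itself contributes at most
$C\Lambda^2W(s)/a$. Since $\sqrt n/a=n$, adding \eqref{eq:leaves} gives
\[
\Psi(s)\le(C_1\lambda+C_2n\Lambda^2)\,W(s),
\]
with absolute constants $C_1,C_2\ge1$. We may take $C_1$ large enough to cover
the case of a leaf too. Choose $\Lambda=c/n$ with $c$ so small that Step 4
applies and $C_2n\Lambda\le1/2$. Then $\lambda=\Lambda/(2C_1)$ gives
\eqref{eq:claim}.
\end{proof}

\subsection{The information gained by adaptive reading}

For an algorithm, let $\cJ$ be the set of pixels it reads. Let $\cF$ be
generated by its internal randomness, the set $\cJ$ and the values read. Under
$\PP_0$ and given $\cF$, the unread values are still independent with law $F$.

In the next lemma $F=\mathcal N(0,\sigma^2)$. Put $\mu=1/\sigma$,
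$\xi_v=Y_v/\sigma$ and $\mathsf L_v=\exp(\mu\xi_v-\mu^2/2)$. For a random set
$S$ with law $\pi$, define
\[
Z=\sum_S\pi(S)\prod_{v\in S}\mathsf L_v,\qquad
\bar Z=\E_0[Z\mid\cF]=\sum_S\pi(S)\prod_{v\in S\cap\cJ}\mathsf L_v .
\]

\begin{lemma}\label{L2}
Let $S,S'$ be independent random subsets of a nonempty set $U$ of pixels, both
with law $\pi$. Suppose $\E\exp(4\mu^2|S\cap S'|)\le H$. Then there are weights
$c_v\ge0$, $v\in U$, with $\sum_vc_v\le CH^2\sqrt{\log(2H|U|)}$, such that every
algorithm satisfies
\[
\E_0[-\log\bar Z]\le\sum_{v\in U}c_v\,\PP_0(v\in\cJ).
\]
The weights depend only on $\pi,\mu,H,U$, and they are translated along with
$\pi$ and $U$.
\end{lemma}

\begin{proof}
Write $Z=1+\sum_{q\ge1}Z_q$, where
\[
Z_q=\sum_{|A|=q}\PP(A\subset S)\prod_{v\in A}(\mathsf L_v-1).
\]
The terms are orthogonal under $\PP_0$. The term of $A$ has second moment
$\omega_A=\PP(A\subset S)^2(e^{\mu^2}-1)^{|A|}$.

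We argue as in \citet{SS}. Given $\cF$, $Z_q$ is a multilinear polynomial in the
unread variables $\mathsf L_v-1$. Its constant term is $\E_0[Z_q\mid\cF]$. Its
terms of degree $q$ are exactly the original terms with $A\cap\cJ=\emptyset$.
Hence
\[
\E_0[Z_q^2\mid\cF]\ge\E_0[Z_q\mid\cF]^2
+\sum_{|A|=q,\ A\cap\cJ=\emptyset}\omega_A .
\]
Taking expectations gives
$\E_0(\E_0[Z_q\mid\cF]^2)\le\sum_{|A|=q}\omega_A\PP_0(A\cap\cJ\ne\emptyset)$. By
the Cauchy--Schwarz inequality with weights $2^{-q}$,
\begin{equation}\label{eq:reveal}
\E_0(\bar Z-1)^2\le\sum_vI_v\,\PP_0(v\in\cJ),\qquad
I_v=\sum_{A\ni v}2^{|A|}\omega_A .
\end{equation}
Moreover,
$\sum_vI_v\le\sum_A4^{|A|}\omega_A=\E(1+4(e^{\mu^2}-1))^{|S\cap S'|}\le H$.

Next we bound the lower tail of $Z$, viewed as a function of $\xi$. We have
$\E_0Z^2\le H$ and
$\E_0|\nabla Z|^2=\E[\mu^2|S\cap S'|e^{\mu^2|S\cap S'|}]\le H$. By the
Paley--Zygmund and Markov inequalities, the set
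$G=\{Z\ge1/2,\ |\nabla Z|\le3H\}$ has probability at least
$1/(4H)-1/(9H)\ge1/(8H)$. Since $\log Z$ is convex,
\[
-\log Z\le\log2+6H\operatorname{dist}(\xi,G).
\]
By \eqref{eq:gauss}, $\E_0(-\log Z-u)_+\le1/|U|$ for
$u=CH\sqrt{\log(2H|U|)}\ge1$.

The event $\{\cJ\cap U\ne\emptyset\}$ belongs to $\cF$. It is determined by the
internal randomness and the values outside $U$, so it is independent of $Z$.
Outside this event $\bar Z=1$. The conditional Jensen inequality therefore gives
\begin{equation}\label{eq:tail}
\E_0(-\log\bar Z-u)_+\le\frac{\PP_0(\cJ\cap U\ne\emptyset)}{|U|}
\le\frac1{|U|}\sum_{v\in U}\PP_0(v\in\cJ).
\end{equation}
For $z>0$ we have $z-1-\log z\le4u(z-1)^2+(-\log z-u)_+$, as one checks
separately for $z\ge1/2$ and $z<1/2$. Since $\E_0\bar Z=1$, \eqref{eq:reveal}
and \eqref{eq:tail} prove the lemma with $c_v=4uI_v+1/|U|$.
\end{proof}

\subsection{The main theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
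I. \emph{Complexity.} Fix $M$. If $2^j\ge4h$, then $m_j<1$, so either the
algorithm halts at stage $j$ or no seed survives it. Thus only stages with
$2^j<8h$ occur. It suffices to keep the list of passing windows, since they
determine the next windows. A $j$-window has $4^{j+2}$ tiles. So the number of
tiles examined, with repetitions, is at most
\[
16m+\sum_{2^j<4h}4^{j+3}m_j\le16m+192m+512h^2\le720m .
\]
This takes at most $720T/M$ pixels and time $O(T/M)$. Summing over
$M=2^{14},2^{15},\dots$ proves part 1.

II. \emph{False detection.} Fix $M$ and condition on the seeds. They have at
most $m$ distinct $j$-windows. By Proposition \ref{P3}, each has score at least
$20\cdot2^j$ with probability at most $2^{1-20\cdot2^j}$. If more than $m_j$
pass, then at least $q=\lfloor m_j/4\rfloor+1$ pass in one of the four classes
of disjoint windows. This has probability at most
\[
4\Bigl(\frac{em}q\,2^{1-20\cdot2^j}\Bigr)^q\le4\cdot2^{-14\cdot2^jq}
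\le4\cdot2^{-3h}\,4^{-2^j},
\]
because $m/q\le4\cdot2^{2^j}$, $2^jq\ge h/4$ and $q\ge1$. At most $N$ values of
$M$ are used. The sum over $j$ and $M$ is at most $2N2^{-3h}\le\alpha$.

III. \emph{True detection.} Let $M$ be the least power of $2$ with
$M\ge2^{56}\delta^{-2}$. Let $S_0\subset S$ be connected with at least $k$
pixels. The tiles that meet $S_0$ form a connected set of $s\ge k/L^2$ tiles.
Since $L\le2^{15M}$, a large enough $C$ ensures that $\kappa\le1/(128ML^2)$. Our
hypothesis then implies that $m\ge h^2$, that $s\ge8h$, and that $S_0$ has
diameter at least $2L$.

Walk around a spanning tree of these tiles. This gives a cyclic sequence of
$p=2(s-1)\ge s$ positions, in which each tile occurs at most $8$ times. By
Proposition \ref{P2}, each of the $s$ tiles has a fixed \emph{partner} tile at
distance at most $1$ that is white with probability at most $2^{-M}$. A tile is
the partner of at most $72$ positions. Call a position \emph{bad} if its partner
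is white. If at least $p/4$ positions are bad, then at least $p/288$ partners
are white. This has probability at most $2^p2^{-Mp/288}\le2^{-s}$.

Suppose that fewer than $p/4$ positions are bad. Call a position
\emph{favourable} if every run of consecutive positions starting there is at
most half bad. By the maximal ergodic inequality for the cyclic shift, the
number of unfavourable positions is at most twice the number of bad ones. So at
least $p/2$ positions are favourable, and they occupy at least $s/16$ tiles.

Consider a seed at a favourable position, and a stage $j$. Then $2^j<8h\le p$.
The partners of the first $2^j$ positions of the run lie in the $j$-window of
the seed. The set $A$ of black ones among them has at least $2^j/144$ elements.
For $1\le i\le j+2$, cut the run into $\lceil2^{j-i}\rceil$ pieces of at most
$2^i$ positions. The partners of one piece meet at most $9$ squares of any grid
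of side $2^i$ tiles. So Proposition \ref{P3} applies with
$t\le9\sum_i\lceil2^{j-i}\rceil\le18\cdot2^j$. The window has score at least
$(M/144-72)2^j\ge20\cdot2^j$. Such a seed is never discarded, and the algorithm
answers ``object''.

At most $4N^2/L^2$ tiles meet the screen. Each seed therefore occupies a
favourable position with probability at least $k/(64N^2)$. Since
$m\ge T/(2ML^2)$ and $T\le N^2$, the probability of a miss is at most
\[
2^{-k/L^2}+\exp\Bigl(-\frac{kT}{128ML^2N^2}\Bigr)
\le2\exp(-\kappa kT/N^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Each of the five quantities in the definition of $K$ grows faster than every
power of $K$. So do $n$ and $b$, and $mn\sim T$. All estimates below are for
large $N$. There are at most $2K^2+2$ bins. By Hoeffding's inequality and a
union bound over sets of bins, the histogram $\hat G$ of $t\ge K^5$ independent
observations satisfies
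\begin{equation}\label{eq:hist}
\PP(\|\hat G-\E\hat G\|>\eta)\le e^{-\eta^2t}.
\end{equation}

I. \emph{Complexity.} At most $mn+b\le T$ pixels are read. A value is put in its
bin in constant time, and two histograms are compared in time $O(K^2)=O(n)$. So
the total time is $O(T)$.

II. \emph{False detection.} Step 1 errs with probability at most
$e^{-\eta^4b/2}$. By \eqref{eq:hist}, $\|\hat F-F\|\le\eta$ except with
probability $e^{-\eta^2b}$. In that case the histogram of a suspect cell is at
distance more than $\eta$ from $F$. More than $\eta^4m$ cells have this last
property with probability at most $2^me^{-\eta^6mn}\le e^{-\eta^6mn/2}$.

Each cell has at least $w^2/2\ge Kn$ unmarked pixels. So some cell is exhausted
without dismissal with probability at most $N^2e^{-\eta^2w^2/4}$.

It remains to consider the limit of $b$ pixels in Step 3. If $t$ unmarked pixels
of a cell have been read, their values of $g$ sum to at least $\eta t-2Kn$. This
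is clear for $t\le Kn$, and for $t>Kn$ it holds because the cell was not
dismissed at time $t-1$. So if Step 3 reads $b$ pixels, their values of $g$ sum
to at least $\eta b-2Kn\eta^4m\ge\eta b/2$. Given the past, each of these pixels
has law $F$. By Azuma's inequality the event has probability at most
$e^{-\eta^2b/8}$.

None of these five bounds depends on $F$, and each is at most $\alpha/5$.

III. \emph{True detection.} Suppose first that the object contains at least
$\eta b$ of the pixels of Step 1. Their average of $g$ then has mean at least
$2\delta\eta\ge2\eta^2$. So a miss has probability at most $e^{-\eta^4b/2}$.
Otherwise, by \eqref{eq:hist}, $\|\hat F-F\|\le2\eta$ except with probability
$e^{-\eta^2b}$. Both probabilities are negligible, since
$\eta^4b/(\rho k)\sim\eta^5N^2/k\to\infty$.

If $\|\hat F-F\|\le2\eta$ and there is a miss, then each cell contained in the
object has one of two properties:
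\begin{itemize}
\item[(i)] the histogram of its marked pixels is within $4\eta$ of $F$;
\item[(ii)] for some $t\ge Kn$, the average of $g$ over its first $t$ unmarked
pixels is below $\eta$.
\end{itemize}
These events are independent for different cells. Once $\eta\le\delta$, property
(ii) has probability at most $\sum_{t\ge Kn}e^{-\delta^2t/2}$.

Fix $0<D'<D$. Our partitions into bins are nested and generate the Borel sets,
so the divergence between the binned laws increases to $D$. By the variational
formula for the divergence, there is a bounded function $\psi$, constant on the
bins of one fixed partition, with
\[
\int\psi\,dF-\log\int e^\psi\,dF_1>D' .
\]
Under (i), the average of $\psi$ over the marked pixels is at least
$\int\psi\,dF-8\eta\sup|\psi|$. By the exponential Markov inequality, (i) has
probability at most $e^{-D'n}$. So a cell inside the object has property (i) or
(ii) with probability at most $2e^{-D'n}$.

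The cells inside a $\varphi\times\varphi$ square cover the concentric square of
side $(1-2\eta)\varphi$. If equal intervals are shrunk about their centres by a
factor $1-2\eta$, their union keeps at least this fraction of its length.
Applying this in each coordinate, we see that the object contains at least
$(1-2\eta)^2k/w^2$ cells. Since $n\sim\rho w^2\to\infty$, all of them have
property (i) or (ii) with probability at most $\exp(-(D'-o(1))\rho k)$. Now let
$D'\uparrow D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\mathbb Q$ be a mixture of laws $\PP_S$, and let $\beta$ be the probability
of a miss under $\mathbb Q$. Let $\mathcal K$ be the divergence of $\PP_0$ from
$\mathbb Q$ on $\cF$. Applying the data processing inequality to the answer
gives
\begin{equation}\label{eq:dpi}
(1-\alpha)\log(1/\beta)\le\mathcal K+\log2 .
\end{equation}

I. \emph{Squares.} We may assume $D<\infty$. For $\mathbb Q=\PP_S$, the chain
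rule gives $\mathcal K=D\,\E_0|\cJ\cap S|$. There are $(N-\varphi+1)^2$ squares,
and each pixel lies in at most $\varphi^2$ of them. So one of them has
$\E_0|\cJ\cap S|\le\varphi^2T/(N-\varphi+1)^2$. Now use \eqref{eq:dpi}.

II. \emph{Connected objects.} Let
$n=\lfloor\sigma^2\min(c_0/4,1/2)\rfloor$ and $\ell=2^n$. Then $4\mu^2\le c_0/n$
and $\ell\le e^{\sigma^2/2}$. Take a self-avoiding path with
$\lceil k/\ell\rceil\le2k/\ell$ edges in the grid $\ell\mathbb Z^2$, running row
by row through a square of side at most $C\sqrt{k\ell}$. On each edge $e$ place
an independent copy of the curve of Lemma \ref{L1}. Let $S_e$ be the set of
pixels that meet this curve, and $U_e$ the set of pixels that meet its enclosing
rhombus from that lemma.

For the edge $[0,\ell]$, each pixel $(i,j)\in U_e$ other than the two endpoints
has $|j|<\min(i,\ell-i)$. So different sets $U_e$ can share only the pixel at a
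common vertex. We remove that pixel from $U_e$ and $S_e$ for the earlier of the
two edges. Now the $U_e$ are disjoint, and $S=\bigcup_eS_e$ is connected and has
at least $k$ pixels.

Lemma \ref{L2} applies to each $S_e$ with $H=C\ell^{1/5}$ and
$|U_e|\le C\ell^2$. It gives weights $c_v$ on $\bigcup_eU_e$ with
\[
\sum_vc_v\le C\,\frac k\ell\,\ell^{2/5}\sqrt n\le\frac k{8\sqrt\ell},
\]
provided $\sigma_0$ is large. Also $\sqrt{k\ell}\le e^{-\sigma^2/4}N$, so at
least $N^2/4$ integer translations $z$ put $\bigcup_eU_e$ inside the screen.

Fix such a $z$, and let $\mathbb Q$ be the mixture with object $S+z$. The $S_e$
are independent and disjoint. So the density of $\mathbb Q$ with respect to
$\PP_0$ on $\cF$ is the product of the variables $\bar Z$ of the translated
edges. By Lemma \ref{L2},
\[
\mathcal K\le\sum_vc_v\,\PP_0(v+z\in\cJ).
\]
For each $v$ we have $\sum_z\PP_0(v+z\in\cJ)\le T$. Hence some $z$ has
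$\mathcal K\le kT/(2\sqrt\ell\,N^2)$. By \eqref{eq:dpi} with $\alpha\le1/2$,
\[
\beta\ge\tfrac14\exp\bigl(-\ell^{-1/2}kT/N^2\bigr).
\]
At least one object in the mixture is missed with probability at least $\beta$.
Since $\sqrt\ell\ge e^{c\sigma^2}$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aho et~al.(1974)]{AHU}
A.~V. Aho, J.~E. Hopcroft and J.~D. Ullman.
\emph{The Design and Analysis of Computer Algorithms}. Addison-Wesley, 1974.

\bibitem[Arias-Castro et~al.(2011)]{ACD}
E.~Arias-Castro, E.~J. Cand\`es and A.~Durand.
Detection of an anomalous cluster in a network.
\emph{Ann. Statist.} 39:278--304, 2011.

\bibitem[Arias-Castro et~al.(2008)]{ACHZ}
E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason and O.~Zeitouni.
Searching for a trail of evidence in a maze.
\emph{Ann. Statist.} 36:1726--1757, 2008.

\bibitem[Arias-Castro and Grimmett(2013)]{AG}
E.~Arias-Castro and G.~R. Grimmett.
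Cluster detection in networks using percolation.
\emph{Bernoulli} 19:676--719, 2013.

\bibitem[Benjamini et~al.(1998)]{BPP}
I.~Benjamini, R.~Pemantle and Y.~Peres.
Unpredictable paths and percolation.
\emph{Ann. Probab.} 26:1198--1211, 1998.

\bibitem[Carmona and Hu(2002)]{CH}
P.~Carmona and Y.~Hu.
On the partition function of a directed polymer in a Gaussian random
environment. \emph{Probab. Theory Related Fields} 124:431--457, 2002.

\bibitem[Castro(2014)]{Castro}
R.~M. Castro.
Adaptive sensing performance lower bounds for sparse signal detection and
support estimation. \emph{Bernoulli} 20:2217--2246, 2014.

\bibitem[Chatterjee and Zeitouni(2018)]{CZ}
S.~Chatterjee and O.~Zeitouni.
Thresholds for detecting an anomalous path from noisy environments.
\emph{Ann. Appl. Probab.} 28:2635--2663, 2018.

\bibitem[Donoho(1997)]{Donoho}
D.~L. Donoho. CART and best-ortho-basis: a connection.
\emph{Ann. Statist.} 25:1870--1911, 1997.

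\bibitem[Haupt et~al.(2011)]{HCN}
J.~Haupt, R.~M. Castro and R.~Nowak.
Distilled sensing: adaptive sampling for sparse detection and estimation.
\emph{IEEE Trans. Inform. Theory} 57:6222--6235, 2011.

\bibitem[Horev et~al.(2015)]{Horev}
I.~Horev, B.~Nadler, E.~Arias-Castro, M.~Galun and R.~Basri.
Detection of long edges on a computational budget: a sublinear approach.
\emph{SIAM J. Imaging Sci.} 8:458--483, 2015.

\bibitem[Lacoin(2010)]{Lacoin}
H.~Lacoin.
New bounds for the free energy of directed polymers in dimension $1+1$ and
$1+2$. \emph{Comm. Math. Phys.} 294:471--503, 2010.

\bibitem[Langovoy et~al.(2011)]{LWD}
M.~Langovoy, O.~Wittich and L.~Davies.
Unsupervised nonparametric detection of unknown objects in noisy images based on
percolation theory. arXiv:1102.5019, 2011.

\bibitem[Maurey(1991)]{Maurey}
B.~Maurey. Some deviation inequalities.
\emph{Geom. Funct. Anal.} 1:188--197, 1991.

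\bibitem[O'Donnell(2014)]{OD}
R.~O'Donnell. \emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[Schramm and Steif(2010)]{SS}
O.~Schramm and J.~E. Steif.
Quantitative noise sensitivity and exceptional times for percolation.
\emph{Ann. of Math.} 171:619--672, 2010.

\bibitem[Wang et~al.(2017)]{Wang}
Y.-Q. Wang, A.~Trouv\'e, Y.~Amit and B.~Nadler.
Detecting curved edges in noisy images in sublinear time.
\emph{J. Math. Imaging Vision} 59:373--393, 2017.

\end{thebibliography}

\end{document}
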